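\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}

\newcommand{\unity}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\dist}{\operatorname{dist}_\diamond}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\dn}[1]{\|#1\|_\diamond}

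\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Lie-Wedge Catalysis and Operator Controllability of Large Open Quantum Registers:\\
Full Unitary Control and One Non-Unital Site Approximate Every Weakly Depolarised Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent
We study the channels reachable in a register of $n$ finite-dimensional sites under full and unbounded Hamiltonian control. One site relaxes under a fixed Kossakowski-Lindblad term $\Gamma$, the others are noiseless, and there are no ancillas, measurements or feedback. We prove: (i)~If $\Gamma$ is non-unital, then \emph{every} channel on the register, once preceded and followed by depolarising noise of an arbitrarily small fixed strength $p>0$ per site, lies within diamond distance $Cn^{-\alpha}$ of the reachable set. Here $C,\alpha>0$ depend only on $\Gamma$ and $p$. (ii)~If $\Gamma$ is unital, the worst-case distance tends to its maximal value~$2$. (iii)~The depolarising noise in (i) cannot be omitted. We also determine the global Lie wedge of every finite-dimensional master equation with a fixed non-zero dissipator and unbounded Hamiltonian controls. For our register this wedge is small. The proof of (i) rests on the fact that weakly depolarised spectator sites make available generators outside it.
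\end{abstract}

\maketitle

\section{Introduction}

For a closed quantum system, one algebraic test decides whether every unitary gate can be synthesised: the Hamiltonians have to generate $\mathfrak{su}(N)$ \cite{JS72}. The corresponding question for an open system is whether every quantum channel can be synthesised. Under Markovian relaxation and coherent control the answer is negative \cite{Alt03,DHKS09}.

The Lie-semigroup framework of Dirr, Helmke, Kurniawan and Schulte-Herbr\"uggen \cite{DHKS09} exhibits two obstacles. First, all reachable maps lie in the closed semigroup generated by the Lie wedge of Kossakowski-Lindblad generators, and this semigroup misses an open set of channels \cite{WC08,CG21}. Second, a system with a given dissipator has access only to a subwedge. Ref.~\cite{DHKS09} therefore asked for notions of controllability suited to open systems, for a description of their reachable sets, and for a way to compute their global Lie wedges.

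Positive results have either concerned states or used additional systems. Bergholm, Wilhelm and Schulte-Herbr\"uggen \cite{BWS16} showed that unitary control and switchable amplitude damping of one qubit steer any \emph{state} arbitrarily close to any other. Lloyd and Viola \cite{LV01} obtained all \emph{channels} from a resettable ancilla, measurement and feedback, and Ref.~\cite{BWS16} asks whether open-loop control of local, possibly non-Markovian, noise could replace the feedback. Thermal catalysts lift Markovian thermal operations to general ones \cite{SN23}. Small ancillas suffice to simulate unital channels with constant success probability \cite{KK26}. Non-unital noise can supply the fresh ancillas of a fault-tolerant computation, at an overhead in the number of qubits \cite{BGH13}.

Here we prove a controllability theorem for channels in which every site carries arbitrary input data and no further system is available. Consider $n$ sites under full, unbounded Hamiltonian control, exactly one of which relaxes, with dissipator $\Gamma$. Let $\Lambda_p$ be the depolarising channel of strength $p\in(0,1)$ on one site. Theorem~\ref{thm:main} shows
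\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\ \sup_{T}\ \dist\big(\Lambda_p^{\otimes n}\,T\,\Lambda_p^{\otimes n},\ \text{reachable set}\big)=
\begin{cases}0 & \text{if }\Gamma(\unity)\neq0,\\ 2&\text{if }\Gamma(\unity)=0,\end{cases}
\end{equation}
where $T$ runs over all channels on the register, Markovian or not. Thus both obstacles disappear in large registers once an arbitrarily small error probability per site is tolerated. What remains is again one algebraic test, $\Gamma(\unity)\neq0$. The dissipator need not be switchable and need not have a pure fixed point. Thermal relaxation of one spin at any finite temperature will do.

\section*{Starting Point}

Write $\cD[V](\rho):=V\rho V^\dagger-\tfrac12\{V^\dagger V,\rho\}$. The generators of one-parameter semigroups of channels are the maps $-\ri\ad_H+\sum_k\cD[V_k]$ \cite{GKS76,Lind76}. Our sign for the dissipator is opposite to that of \cite{DHKS09}.

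A \emph{site} is a copy of $\C^d$ with $d\geq2$. Fix a dissipator $\Gamma=\sum_l\cD[v_l]$ on one site. It is \emph{unital} if $\Gamma(\unity)=\sum_l[v_l,v_l^\dagger]$ vanishes. On $n$ sites, with $N:=d^n$, consider the lifted master equation
\begin{equation}\label{eq:sigma}
\dot X=\Big(-\ri\ad_{H_0+\sum_ju_jH_j}+\,\Gamma\otimes\id\Big)\circ X,\qquad X(0)=\id .
\end{equation}
The controls $u_j$, $j\ge1$, are piecewise constant and unbounded, and the $\ri H_j$, $j\geq1$, generate $\mathfrak{su}(N)$. This is the condition for Hamiltonian controllability in \cite{DHKS09}. Let $\bS_n$ be the closure of the reachable set of Eqn.~\eqref{eq:sigma} among all channels. It is a compact semigroup.

Put $\Delta(\rho):=\tr(\rho)\unity/d$ and $\Lambda=\Lambda_p:=(1-p)\,\id+p\Delta$. For a set $M$ of sites, $\Lambda_M$ and $\Delta_M$ apply these channels to each site in $M$ and leave the other sites alone.

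\section{Fundamentals of Lie Wedges and Norm Estimates}

We write $\|\cdot\|$ for the operator norm of a matrix and $\dn{\cdot}$ for the diamond norm of a map. The latter is submultiplicative, multiplicative under tensor products, equal to one on channels, and attained on states for Hermiticity-preserving maps \cite{Wat18}. With $\Tr$ denoting the trace of a superoperator, one has on $\C^N$
\begin{equation}\label{eq:basic}
\Big\|\sum_k\cD[V_k]\Big\|_\diamond\le2\Big\|\sum_kV_k^\dagger V_k\Big\|,\qquad
\Tr\cD[V]=|\tr V|^2-N\tr V^\dagger V .
\end{equation}
In particular, every non-zero dissipator has negative trace.

\subsection{The Global Lie Wedge under Coherent Control}

The \emph{Lie wedge} of a closed semigroup $\bS\ni\id$ of linear maps is
$\rL(\bS):=\{G\mid \e^{sG}\in\bS\text{ for all }s\geq0\}$.
By Trotter's formula it is a closed convex cone. It is invariant under conjugation by any group $\bK$ with $\id\in\bK\subset\bS$.

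For reachable sets of master equations, $\rL(\bS)$ was determined for classes of unital systems in \cite{DHKS09,ODS12}; see \cite{WT26} for a recent inner approximation. The next result assumes neither unitality nor a rank condition.

\begin{theorem}\label{thm:wedge}
Let $A$ be a Kossakowski-Lindblad generator on $\C^N$ with non-zero dissipator, and let $B_j=-\ri\ad_{H_j}$ for arbitrary Hermitian $H_j$. Let $\bS$ be the closure of the reachable set of $\dot X=(A+\sum_ju_jB_j)X$, $X(0)=\id$, with unbounded piecewise constant controls. Let $\bK$ be the closure of the group generated by the $\e^{tB_j}$, and let $\mathfrak k$ be its Lie algebra. Then
\begin{equation*}
\rL(\bS)=\mathfrak k+\R_{\geq0}\,\mathfrak c,\qquad \mathfrak c:=\operatorname{conv}\{KAK^{-1}\mid K\in\bK\}.
\end{equation*}
\end{theorem}

{\bf Proof.}
Since $\e^{t(A+uB_j)/|u|}\to\e^{\pm tB_j}$ as $u\to\pm\infty$, we have $\bK\subset\bS$. Together with $A\in\rL(\bS)$ this gives the inclusion $\supset$.

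For the converse, write a solution as $X=KY$, where $\dot K=\sum_ju_jB_jK$ and $\dot Y=K^{-1}AKY$. The Dyson series yields
\begin{equation}\label{eq:dyson}
X=K\big(\id+t\bar A+Z\big),\qquad K\in\bK,\quad\bar A\in\mathfrak c,\quad
\dn Z\le \e^{t\dn A}-1-t\dn A,\qquad \det X=\e^{t\Tr A}.
\end{equation}
As $\Tr A<0$, the time $t$ is a continuous function of $\det X>0$. The sets $\bK$ and $\mathfrak c$ are compact. Hence every invertible element of $\bS$ has a representation \eqref{eq:dyson}.

Apply this to $X=\e^{sG}$ with $G\in\rL(\bS)$. Then $t=\tau s$ with $\tau=\Tr G/\Tr A\geq0$, and therefore
$K_s=\id+s(G-\tau\bar A_s)+O(s^2)$.
For small $s$ we have $s^{-1}\log K_s\in\mathfrak k$, because $\bK$ is a closed subgroup. Along a sequence $s\to0$ with $\bar A_s\to\bar A\in\mathfrak c$, we obtain $G-\tau\bar A\in\mathfrak k$.
\hfill$\blacksquare$

\medskip

Let $\Gamma\neq0$. By the theorem, $\fw_n:=\rL(\bS_n)$ is the convex cone generated by all Hamiltonian generators and all unitary conjugates of $\Gamma\otimes\id$. Moreover, $\bS_n$ is the closed semigroup generated by $\exp\fw_n$. We shall use two consequences freely.
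\begin{enumerate}
\item[(i)] An element of $\fw_k$ or $\bS_k$, placed on any $k$ out of $n$ sites, belongs to $\fw_n$ or $\bS_n$, respectively.
\item[(ii)] All $\Lambda_M$ and $\Delta_M$ belong to $\bS_n$. Indeed, by Schur's lemma the Haar average of the unitary conjugates of $\Gamma$ is $\gamma(\Delta-\id)$, where $\gamma=-\Tr\Gamma/(d^2-1)>0$.
\end{enumerate}

\begin{remark}\label{rem:thin}
Every $G\in\fw_n$ satisfies $\|G(\unity)\|\le c_\Gamma N^{-2}|\Tr G|$ with $c_\Gamma:=d^2\|\Gamma(\unity)\|/|\Tr\Gamma|$, as one checks on the generators of the cone. For the decay $G=\cD[\,|0\rangle\langle1|\,]$ between two of the $N$ levels, the two sides equal $1$ and $c_\Gamma/N$. In a large register, even this generator is therefore beyond the reach of Lie saturation.
\end{remark}

\subsection{Two Standard Estimates}

For a subspace $\cA$, let $\Xi|_\cA$ be the restriction of a map $\Xi$ to operators supported on $\cA$. We say that a channel $\Psi$ \emph{leaks at most $\eta$ from $\cA$} if each of its output states has weight at most $\eta$ on $\cA^\perp$.

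\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] Let $\cG,\cL$ be Kossakowski-Lindblad generators, possibly on different spaces, and let $J$ be a linear map between these spaces. Then $\dn{J\e^{\cG}-\e^{\cL}J}\le\dn{J\cG-\cL J}$.
\item[(b)] Let $\Psi,\Xi,\Xi'$ be channels, where $\Psi$ leaks at most $\eta$ from $\cA$. Then
$\dn{\Xi\Psi-\Xi'\Psi}\le\dn{(\Xi-\Xi')|_\cA}+4\sqrt\eta$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
(a) The difference equals $\int_0^1\e^{(1-s)\cL}(J\cG-\cL J)\e^{s\cG}\,{\rm d}s$.

(b) This is the gentle measurement argument \cite{Win99}. Let $\sigma$ be an output state of $\Psi\otimes\id$, and let $P$ project onto $\cA$. The Cauchy-Schwarz inequality gives
$\|\sigma-P\sigma P\|_1\le\|(\unity-P)\sigma\|_1+\|P\sigma(\unity-P)\|_1\le2\sqrt\eta$.
Now apply $(\Xi-\Xi')\otimes\id$ to $P\sigma P$ and to $\sigma-P\sigma P$ separately.
\hfill$\blacksquare$

\section{Operator Controllability of Large Registers}

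\subsection{The Controllability Criterion}

We call the family of systems \eqref{eq:sigma} \emph{asymptotically operator controllable} if the limit in Eqn.~\eqref{eq:intro} is zero for every $p\in(0,1)$. The criterion comes with a rate, and the noise need not affect all sites.

\begin{theorem}\label{thm:main}
Consider the systems \eqref{eq:sigma} and fix $p\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\Gamma$ be non-unital. There are $C_0,C_1,\alpha>0$, depending only on $\Gamma$ and $p$, with the following property. For every $n\geq2$, every set $M$ of $m\geq C_0\log n$ sites and every channel $T$ on the $n$ sites,
\begin{equation*}
\dist\big(\Lambda_M\,T\,\Lambda_M,\ \bS_n\big)\le C_1\,m^{-\alpha}.
\end{equation*}
\item[(b)] Let $\Gamma$ be unital. Then $\sup_T\dist(\Lambda^{\otimes n}T\Lambda^{\otimes n},\bS_n)\to2$ as $n\to\infty$.
\end{enumerate}
In particular, the family is asymptotically operator controllable if and only if $\Gamma(\unity)\neq0$.
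\end{theorem}

Part (a) has three ingredients. Weakly depolarised spectator sites give access to a cone $\ft_r$ of generators, in which any jump operator may occur provided its adjoint occurs at a relative rate $r<1$ (Sec.~\ref{sec:cat}). Generators in $\ft_r$ can carry out a channel if there is enough empty space to receive its output (Sec.~\ref{sec:transfer}). Weak noise on many sites creates such space, because it factors approximately through the complete erasure of some of them (Sec.~\ref{sec:erase}).

Until the proof of (a) is complete, $\Gamma$ is non-unital. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $\Gamma$ and $p$, and they may change from line to line.

\subsection{Catalysis of the Lie Wedge}\label{sec:cat}

For a $d\times d$ matrix $a$ put $\mu(a):=d^{-1}\sum_l\tr\big([a,v_l]^\dagger[a,v_l]\big)$. Expanding the commutators gives
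\begin{equation}\label{eq:mu}
\mu(a)-\mu(a^\dagger)=d^{-1}\tr\big([a^\dagger,a]\,\Gamma(\unity)\big).
\end{equation}
The matrix $\Gamma(\unity)$ is Hermitian, traceless and non-zero. Let $\psi_+$ and $\psi_-$ be eigenvectors for its largest and smallest eigenvalue. Then Eqn.~\eqref{eq:mu} is positive for $a=|\psi_-\rangle\langle\psi_+|$. We rescale this $a$ so that
\begin{equation*}
\mu(a)=1,\qquad r:=\mu(a^\dagger)\in[0,1).
\end{equation*}
Non-unitality enters the proof only through the inequality $r<1$.

Let $\ft_r$ be the cone of all finite sums
\begin{equation*}
\cL=\sum_k\cD_r[W_k],\qquad \cD_r[W]:=\cD[W]+r\,\cD[W^\dagger],
\end{equation*}
with arbitrary matrices $W_k$. We say that $\cL$ has \emph{weight at most} $\lambda$ if it has such a representation with $\sum_k\|W_k\|^2\le\lambda$. In the next two lemmas one site is singled out as a spectator, and $\tr_s$ is the partial trace over it.

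\begin{lemma}\label{lem:one}
Let $\cL\in\ft_r$ act on $k$ sites and have weight at most $\lambda$, and let $0<\varepsilon\le1$. Then there is $\cG\in\fw_{k+1}$ with
\begin{equation*}
\dn\cG\le C\lambda\varepsilon^{-2},\qquad \dn{\tr_s\circ\,\cG-\cL\circ\tr_s}\le C\lambda\varepsilon .
\end{equation*}
\end{lemma}

{\bf Proof.}
By linearity it suffices to treat $\cL=\cD_r[W]$ with $\|W\|=\lambda=1$. Let the $v_l$ act on the spectator. For $\zeta\in\{1,\ri\}$ set $H:=\zeta W\otimes a+\bar\zeta W^\dagger\otimes a^\dagger$, and define $Y_l$ by
$\e^{\ri\varepsilon H}v_l\e^{-\ri\varepsilon H}=v_l+\varepsilon Y_l$.
Since $\|H\|\le2\|a\|$, we have in operator norm
\begin{equation}\label{eq:Y}
Y_l=\ri\zeta\,W\otimes[a,v_l]+\ri\bar\zeta\,W^\dagger\otimes[a^\dagger,v_l]+O(\varepsilon).
\end{equation}
Operators on the spectator can be cycled under $\tr_s$. This gives the exact identity
\begin{equation*}
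\tr_s\cD[v_l+\varepsilon Y_l](\rho)=\varepsilon^2\tr_s\cD[Y_l](\rho)+\tfrac\varepsilon2\tr_s\big[v_l^\dagger Y_l-Y_l^\dagger v_l,\ \rho\big].
\end{equation*}
The last term is Hamiltonian, because $v_l^\dagger Y_l-Y_l^\dagger v_l$ is skew-Hermitian. So the controls can cancel it:
\begin{equation*}
\cG_\zeta:=\varepsilon^{-2}\sum_l\cD[v_l+\varepsilon Y_l]-\frac1{2\varepsilon}\sum_l\ad_{v_l^\dagger Y_l-Y_l^\dagger v_l}
\end{equation*}
belongs to $\fw_{k+1}$, has norm $O(\varepsilon^{-2})$, and satisfies $\tr_s\cG_\zeta=\tr_s\sum_l\cD[Y_l]$.

Insert Eqn.~\eqref{eq:Y}. The mixed terms carry the factors $\zeta^{\pm2}$ and cancel in the average over $\zeta$. For any $b$ on the spectator, $\tr_s\cD[W\otimes b](\rho)=\cD[W]\big(\tr_s(b^\dagger b\,\rho)\big)$. Hence, up to $O(\varepsilon)$ in diamond norm, $\tfrac12\tr_s(\cG_1+\cG_\ri)$ is the map
\begin{equation*}
\rho\mapsto\cD[W]\Big(\tr_s\sum_l[a,v_l]^\dagger[a,v_l]\,\rho\Big)+\cD[W^\dagger]\Big(\tr_s\sum_l[a^\dagger,v_l]^\dagger[a^\dagger,v_l]\,\rho\Big).
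\end{equation*}
Finally, let $\cG$ be the Haar average of the conjugates of $\tfrac12(\cG_1+\cG_\ri)$ by unitaries of the spectator. This replaces the two sums over $l$ by $\mu(a)\unity=\unity$ and $\mu(a^\dagger)\unity=r\unity$.
\hfill$\blacksquare$

\medskip

The generator $\cG$ disturbs the spectator strongly. However, the disturbance can be shared among many spectators, and then weak noise hides it.

\begin{lemma}\label{lem:hide}
Let $\cX$ be a linear map on the operators of $k+1$ sites with $\tr_s\circ\,\cX=0$. On $k+m$ sites, let $\cX_j$ be the copy of $\cX$ that uses the $j$-th of the last $m$ sites as its spectator. Then
\begin{equation*}
\Big\|(\id\otimes\Lambda^{\otimes m})\,\frac1m\sum_{j=1}^m\cX_j\Big\|_\diamond\le\frac{C\dn\cX}{\sqrt m}.
\end{equation*}
\end{lemma}

{\bf Proof.}
The Choi matrix of $\Lambda$ is positive definite. Hence the space of single-site maps $\phi$ with $\tr\circ\,\phi=0$ has a basis $(\phi_i)$ such that all $\Lambda\pm\phi_i$ are channels. Expand
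$(\id\otimes\Lambda)\cX=\sum_i\mathcal Y_i\otimes\phi_i$.
Each $\mathcal Y_i$ is a fixed linear combination of the maps $\rho\mapsto\langle x|\cX(\rho\otimes|y\rangle\langle y'|)|x'\rangle$, where $x,x',y,y'$ are basis vectors of the spectator. Thus $\dn{\mathcal Y_i}\le C\dn\cX$, independently of $k$.

With independent uniform signs $\xi_1,\dots,\xi_m$ and their mean $\bar\xi$, we have
\begin{equation*}
\frac1m\sum_j\Lambda^{\otimes(j-1)}\otimes\phi_i\otimes\Lambda^{\otimes(m-j)}
=\mathbb E\Big[\bar\xi\,\bigotimes_j(\Lambda+\xi_j\phi_i)\Big].
\end{equation*}
The tensor product on the right is a channel. So the norm is at most $\mathbb E|\bar\xi|\le m^{-1/2}$.
\hfill$\blacksquare$

\begin{proposition}{\bf (Catalysis)}\label{prop:cat}
Let $\cL\in\ft_r$ act on $k$ sites and have weight at most $\lambda$. Then
\begin{enumerate}
\item[(a)] $\dist(\e^{\cL}\otimes\Lambda^{\otimes m},\bS_{k+m})\le C\lambda\,m^{-1/6}$ for all $m\geq1$;
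\item[(b)] $\e^{\cL}\otimes\Delta\in\bS_{k+1}$.
\end{enumerate}
\end{proposition}

{\bf Proof.}
Take $\cG$ from Lemma~\ref{lem:one} and put $\mathcal Z:=\cG-\cL\otimes\id$. Then $\dn{(\id\otimes\Delta)\mathcal Z}\le C\lambda\varepsilon$. The remainder $\cX:=\mathcal Z-(\id\otimes\Delta)\mathcal Z$ satisfies $\tr_s\circ\,\cX=0$ and $\dn\cX\le C\lambda\varepsilon^{-2}$.

(a) Let $\bar\cG:=\frac1m\sum_j\cG_j\in\fw_{k+m}$ and $J:=\id\otimes\Lambda^{\otimes m}\in\bS_{k+m}$. The map $J$ commutes with $\cL\otimes\id$. So Lemmas~\ref{lem:tools}(a) and \ref{lem:hide} give
\begin{equation*}
\dn{J\e^{\bar\cG}-\e^\cL\otimes\Lambda^{\otimes m}}\le\Big\|J\,\frac1m\sum_j\mathcal Z_j\Big\|_\diamond\le C\lambda\big(\varepsilon+\varepsilon^{-2}m^{-1/2}\big).
\end{equation*}
Choose $\varepsilon=m^{-1/6}$.

(b) With $J:=\id\otimes\Delta$, Lemma~\ref{lem:tools}(a) gives $\dn{J\e^\cG-\e^\cL\otimes\Delta}\le C\lambda\varepsilon$. Let $\varepsilon\to0$.
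\hfill$\blacksquare$

\subsection{Transfer into an Empty Subspace}\label{sec:transfer}

A channel between orthogonal subspaces can be carried out by using its Kraus operators as jump operators. In $\ft_r$, however, each jump may be reversed, and this corrupts the data. We suppress the reverse jumps by moving the output quickly up a ladder of $K$ levels.

Identify vectors in $\R^K$ with diagonal matrices. On these, $\sum_{j<K}\cD_r[\,|j+1\rangle\langle j|\,]$ acts as the generator $\Omega$ of a walk on $\{1,\dots,K\}$, which steps up at rate $1$ and down at rate $r$. Every distribution converges to the stationary one,
\begin{equation}\label{eq:pi}
\pi_j\propto r^{K-j}\qquad(\text{with }0^0:=1).
\end{equation}

\begin{proposition}{\bf (Transfer)}\label{prop:transfer}
Let $\cA$ and $\cB\otimes\C^K$ be orthogonal subspaces of a Hilbert space of dimension $D$. Let $\Phi$ be a channel from $\cA$ to $\cB$, and let $0<\delta\le1$ satisfy
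\begin{equation*}
r^K\,\|\Phi(\unity_\cA)\|\le\delta^2 .
\end{equation*}
Then there is $\cL\in\ft_r$ of weight at most $41D^5\delta^{-3}$ with $\dn{\e^\cL|_\cA-\Phi(\cdot)\otimes\pi}\le5\delta$.
\end{proposition}

{\bf Proof.}
Let $F_k:\cA\to\cB$ be Kraus operators of $\Phi$. Then $\sum_k\|F_k\|^2\le\sum_k\tr F_k^\dagger F_k\le D$. Extending all operators by zero, define
\begin{equation*}
\cL_0:=\sum_k\cD_r[F_k\otimes|1\rangle],\qquad
\cL_1:=\sum_{j<K}\cD_r[\unity_\cB\otimes|j+1\rangle\langle j|\,],\qquad
\cL:=t(\cL_0+\kappa\cL_1),
\end{equation*}
with $t:=1/\delta$ and $\kappa:=40D^4/\delta^2$. The weight of $\cL$ is at most $t(D+\kappa K)\le41D^5\delta^{-3}$.

We compare $\cL$ with the generator
\begin{equation*}
\cN:=\sum_k\cD[F_k]+r\pi_1\sum_k\cD[F_k^\dagger]
\end{equation*}
on the abstract direct sum $\cA\oplus\cB$. For an operator $X$ on that sum, let $X_\cA$ and $X_\cB$ be its diagonal blocks. Define the channel $J_0X:=X_\cA\oplus(X_\cB\otimes\pi)$. With $e_1:=|1\rangle\langle1|$, direct computation gives
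\begin{equation*}
\cL_1J_0=0,\qquad \cL_0J_0X=(\cN X)_\cA\oplus\big((\cN X)_\cB\otimes e_1\big).
\end{equation*}
Define $f\in\R^K$ by $f_K=0$ and $f_j=rf_{j+1}+\sum_{i>j}\pi_i$ for $j<K$. Then $\Omega f=\pi-e_1$ and $\|f\|_1\le K^2$. The map $J_1X:=(\cN X)_\cB\otimes f$ therefore satisfies $\cL_0J_0+\cL_1J_1=J_0\cN$. For $J:=J_0+\kappa^{-1}J_1$ it follows that
\begin{equation*}
(\cL_0+\kappa\cL_1)J-J\cN=\kappa^{-1}(\cL_0J_1-J_1\cN).
\end{equation*}
Here $\dn{\cL_0},\dn\cN\le4D$ and $\dn{J_1}\le4D^3$. By Lemma~\ref{lem:tools}(a),
\begin{equation*}
\dn{\e^\cL J_0-J_0\e^{t\cN}}\le\kappa^{-1}(32D^4t+8D^3)\le\delta .
\end{equation*}

Next, $r\pi_1\le r^K$. By Eqn.~\eqref{eq:basic} and Lemma~\ref{lem:tools}(a), dropping the second sum in $\cN$ changes $\e^{t\cN}$ by at most $2tr^K\|\Phi(\unity_\cA)\|\le2\delta$. The first sum alone evolves an operator $\rho$ supported on $\cA$ into $\e^{-t}\rho\oplus(1-\e^{-t})\Phi(\rho)$. This map is within $2\e^{-t}\le2\delta$ of $\Phi$. The three errors add up to at most $5\delta$.
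\hfill$\blacksquare$

\subsection{Weak Noise Factors through an Erasure}\label{sec:erase}

We first show that weak noise on many sites can be routed through a much smaller space. The decoder will have to run without a ladder. For this reason we need a bound on its value at the identity, which is stronger than a bound on the dimension.

\begin{lemma}\label{lem:compress}
There is $c_0>0$ such that for all large $m$ there are a Hilbert space $\cC$, a channel $E$ from $m$ sites to $\cC$, and a channel $R$ from $\cC$ to $m$ sites with
\begin{equation*}
\dn{RE-\Lambda^{\otimes m}}\le\e^{-c_0m},\qquad \|R(\unity_\cC)\|\le\e^{-c_0m}.
\end{equation*}
In particular, $\dim\cC=\tr R(\unity_\cC)\le\e^{-c_0m}d^m$.
\end{lemma}

{\bf Proof.}
The encoder will estimate the sign of a magnetisation and push the magnetisation away from zero. The decoder will push it back. We use Hoeffding's inequality \cite{Hoe63} in the following form: the mean of $m$ independent variables in $[-1,1]$ exceeds its expectation by $h>0$ or more with probability at most $\e^{-h^2m/2}$.

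\emph{An exact factorisation.} Define $q\in(0,1)$ by $(1-q)^2/(1+q)=1-p$. Put $q':=q/(1+q)$ and $\theta:=q/100$, so that $q'\le\frac12$ and $\theta\le q'/50$. Let $\chi$ be the traceless diagonal matrix with $\lfloor d/2\rfloor$ entries $1$ and $\lceil d/2\rceil$ entries $-\lfloor d/2\rfloor/\lceil d/2\rceil$. Its entries $\chi_x$ satisfy $\frac12\le|\chi_x|\le1$. For $s=\pm1$ define the channels
\begin{equation*}
A_s(\rho):=(1-q)\rho+q\tr(\rho)\frac{\unity+s\chi}{d},\qquad
B_s(\rho):=(1-q')\rho+q'\tr(\rho)\frac{\unity-s\chi}{d}.
\end{equation*}
Then $B_sA_s=\Lambda_{2q'}$, and thus $B_sA_s\Lambda_q=\Lambda_p$ for both signs.

Consider the following instrument. Select each site independently with probability $q$. Measure the selected sites in the standard basis and replace them by $\unity/d$. Report the sign $s$ of the sum $Y$ of the observed values of $\chi$, with $s=1$ if $Y=0$. Its two completely positive maps satisfy $I_1+I_{-1}=\Lambda_q^{\otimes m}$. On the register extended by a label $s$, put
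\begin{equation*}
\tilde E(\rho):=\sum_s|s\rangle\langle s|\otimes A_s^{\otimes m}I_s(\rho),\qquad
\tilde B(X):=\sum_s|s\rangle\langle s|\otimes B_s^{\otimes m}\big(\langle s|X|s\rangle\big).
\end{equation*}
If $F$ denotes the partial trace over the label, then $F\tilde B\tilde E=\Lambda^{\otimes m}$.

\emph{Concentration.} For a basis string $y$ put $z(y):=\frac1m\sum_j\chi_{y_j}$. Let
\begin{equation*}
\cC:=\operatorname{span}\{|s,y\rangle\mid sz(y)\geq q/5\},\qquad
\cC':=\operatorname{span}\{|s,y\rangle\mid sz(y)\geq-2\theta\}.
\end{equation*}
Hoeffding's inequality for uniform strings gives $\dim\cC\le2\e^{-q^2m/50}d^m$. We claim that $\tilde E$ leaks at most $\eta:=2\e^{-q^2\theta^2m/2}$ from $\cC$, and that $\tilde B\tilde E$ leaks at most $\eta$ from $\cC'$.

For all maps involved, the diagonal of the output depends only on the diagonal of the input. So it suffices to take a basis string $x$ as input and to bound the contribution of each $s$ by $\eta/2$.
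\begin{itemize}
\item Suppose $sz(x)<-\theta$. The outcome $s$ requires $sY\geq0$, whereas $\mathbb E[sY]<-q\theta m$. Hence it has probability at most $\eta/2$.
\item Suppose $sz(x)\geq-\theta$. Replacing $I_s$ by $\Lambda_q^{\otimes m}$ can only increase the contribution, and it makes the output letters independent. After $A_s\Lambda_q$, the expectation of $sz(y)$ is $(1-q)^2sz(x)+q\tr(\chi^2)/d\geq q/4-\theta$. After $B_sA_s\Lambda_q$, it is $(1-p)sz(x)\geq-\theta$. Each exceeds the respective threshold by at least $\theta$. Hence the contribution is at most $\e^{-\theta^2m/2}\le\eta/2$.
\end{itemize}
This proves the claim.

\emph{Truncation.} Let $\Pi$ be any channel into $\cC$ that fixes the operators supported on $\cC$. With $P'$ the projector onto $\cC'$, put
\begin{equation*}
\Pi'(X):=F(P'XP')+\tr\big((\unity-P')X\big)\,\unity/d^m,\qquad E:=\Pi\tilde E,\qquad R:=\Pi'\tilde B|_\cC .
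\end{equation*}
Two applications of Lemma~\ref{lem:tools}(b) give $\dn{RE-F\tilde B\tilde E}\le8\sqrt\eta$.

It remains to bound $R(\unity_\cC)$. We have $B_s(\unity)=\unity-sq'\chi$, and $\log(1+w)\le w-w^2/3$ for $|w|\le\frac12$. So $\tilde B(\unity)$ is diagonal, and its entry at $|s,y\rangle\in\cC'$ is
\begin{equation*}
\prod_j(1-sq'\chi_{y_j})\le\exp\big(2q'\theta m-q'^2m/12\big)\le\e^{-q'^2m/24}.
\end{equation*}
Since $\tilde B(\unity_\cC)\le\tilde B(\unity)$, we obtain $\|R(\unity_\cC)\|\le2\e^{-q'^2m/24}+d^{-m}\dim\cC$, which is exponentially small.
\hfill$\blacksquare$

\medskip

We now carry out the encoder and the decoder in place, using only generators from $\ft_r$.

\begin{proposition}{\bf (Erasure)}\label{prop:erase}
There is $\beta>0$ such that the following holds for all large $m$. On $m$ sites there are $\cL_1,\cL_2,\cL_3\in\ft_r$ of weight at most $Cd^{6m}$ and a set $L$ of $\lfloor\beta m\rfloor$ sites with
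\begin{equation*}
\dn{\e^{\cL_3}\,\Delta_L\,\e^{\cL_2}\e^{\cL_1}-\Lambda^{\otimes m}}\le C\e^{-cm}.
\end{equation*}
\end{proposition}

{\bf Proof.}
Put $\beta:=\min\{1/4,\,c_0/(8\log d)\}$ and
\begin{equation*}
\ell:=\lfloor\beta m\rfloor,\qquad m':=m-\ell,\qquad K:=d^\ell,\qquad \delta:=1/K .
\end{equation*}
Since $m'\geq m/2$, we have $\e^{-c_0m'}\le K^{-4}$. Apply Lemma~\ref{lem:compress} to the last $m'$ sites to obtain $\cC$, $E$ and $R$. Let $L$ consist of the last $\ell$ sites, and identify their Hilbert space with $\C^K$.

On the first $\ell$ sites, let $\cQ$ be the orthogonal complement of the basis string $|0\cdots0\rangle$. Set
\begin{equation*}
\cA:=\cQ\otimes(\C^d)^{\otimes m'},\qquad\text{so that}\qquad
\cA^\perp=|0\cdots0\rangle\otimes(\C^d)^{\otimes(m'-\ell)}\otimes\C^K .
\end{equation*}
The space $\cB:=\cQ\otimes\cC$ has dimension at most $K^{-3}d^{m'}\le d^{m'-\ell}$. We identify it with a subspace of $|0\cdots0\rangle\otimes(\C^d)^{\otimes(m'-\ell)}$. Then $\cB\otimes\C^K\subset\cA^\perp$. The three generators are chosen as follows.
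\begin{enumerate}
\item[(i)] \emph{Emptying $\cA^\perp$.} We have $\Delta-\id=d^{-2}\sum_w\cD[w]$, where $w$ runs over the Weyl unitaries. Up to phases these are closed under adjoints, so $\Delta-\id\in\ft_r$. Hence $\Lambda^{\otimes\ell}\otimes\id=\e^{\cL_1}$ for some $\cL_1\in\ft_r$ of weight $O(\ell)$. This channel leaks at most $(1-p+p/d)^\ell$ from $\cA$.
\item[(ii)] \emph{Encoding.} The channel $\Phi:=\id_\cQ\otimes E$ from $\cA$ to $\cB$ satisfies $r^K\|\Phi(\unity)\|\le r^Kd^m\le\delta^2$ for large $m$, because $K$ grows exponentially in $m$. Let $\cL_2$ be the generator given by Proposition~\ref{prop:transfer}.
\item[(iii)] \emph{Decoding.} The channel $\Phi':=(\id_\cQ\otimes R)\circ\tr_L$ from $\cB\otimes\C^K$ to $\cA$ satisfies $\|\Phi'(\unity)\|=K\|R(\unity_\cC)\|\le\delta^2$. Let $\cL_3$ be the generator given by Proposition~\ref{prop:transfer} with a ladder of one level.
\end{enumerate}
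The weights in (ii) and (iii) are at most $41d^{5m}K^3\le41d^{6m}$.

The map $\Delta_L$ sends $\Phi(\rho)\otimes\pi$ to $\Phi(\rho)\otimes\unity/K$, which is still supported on $\cB\otimes\C^K$. Hence the restriction of $\e^{\cL_3}\Delta_L\e^{\cL_2}$ to $\cA$ is within $10\delta$ of $\id_\cQ\otimes RE$, and so within $11\delta$ of $\id_\cQ\otimes\Lambda^{\otimes m'}$. By (i) and Lemma~\ref{lem:tools}(b), the total error is at most $11\delta+4(1-p+p/d)^{\ell/2}$.
\hfill$\blacksquare$

\subsection{Proof of the Criterion}

Proposition~\ref{prop:erase} is used twice. On a small block its weights are low enough for weakly depolarised spectators to catalyse it. The sites erased there then catalyse it exactly on a large block. The sites erased in the large block form a ladder long enough for an arbitrary channel.

\medskip

{\bf Proof of Theorem~\ref{thm:main}.}
(a) Distances between channels are at most $2$, so we may assume that $m$ is large. Partition $M=M_1\cup M_2\cup M_3$ with
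\begin{equation*}
|M_1|=\lfloor(\log_dm)/72\rfloor,\qquad |M_2|=2\lfloor m/6\rfloor,\qquad |M_3|\geq m/2 .
\end{equation*}
Proposition~\ref{prop:erase}, applied on $M_1$ and on $M_3$, gives
\begin{equation*}
\dn{\Lambda_{M_1}-R_1\Delta_OE_1}\le Cm^{-c},\qquad \dn{\Lambda_{M_3}-R_3\Delta_LE_3}\le C\e^{-cm}.
\end{equation*}
Here $O\subset M_1$ is non-empty, and $L\subset M_3$ has at least $\beta m/2-1$ sites. Each $R_i$ is an exponential of an element of $\ft_r$ on $M_i$, and each $E_i$ is a product of two such exponentials.

Maps on disjoint sets of sites commute, and $\Delta_O$ is idempotent. Hence $\Lambda_MT\Lambda_M$ is within $Cm^{-c}$ of
\begin{equation}\label{eq:five}
(R_1\Lambda_{M_2})\ (R_3\Delta_O)\ \big(\Delta_{O\cup L}\,E_1E_3\,T\,R_1R_3\,\Delta_{O\cup L}\big)\ (E_3\Delta_O)\ (E_1\Lambda_{M_2}).
\end{equation}
Since $\bS_n$ is a semigroup of channels, it suffices to approximate the five factors separately.

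\emph{The outer factors.} The generators in $R_1$ and $E_1$ have weight at most $Cd^{6|M_1|}\le Cm^{1/12}$. Apply Proposition~\ref{prop:cat}(a) with the sites of $M_2$ as spectators, using one half of $M_2$ for each exponential in $E_1$. Both outer factors are then within $Cm^{-1/12}$ of $\bS_n$.

\emph{The second and fourth factor.} By Proposition~\ref{prop:cat}(b),
\begin{equation}\label{eq:free}
\e^\cL\Delta_O\in\bS_n\qquad\text{for every $\cL\in\ft_r$ acting on the sites outside $O$.}
\end{equation}
So these two factors belong to $\bS_n$.

\emph{The middle factor.} It discards the sites in $O\cup L$ and returns them maximally mixed. Thus it equals $\Delta_O\otimes\Delta_L\otimes T'$ for some channel $T'$ on the Hilbert space $\cH'$ of the remaining sites.

Regard the $d^{|L|}$ basis states of $L$ as the levels of a ladder. Apply $\Delta_L$ and then run the walk on this ladder for a time tending to infinity. The limit is the channel $\Psi$ that replaces the state of $L$ by the stationary state. By Eqn.~\eqref{eq:free} and closedness, $\Psi\Delta_O\in\bS_n$.

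Put $K:=\lfloor d^{|L|}/2\rfloor$. Let $\cH'\otimes\C^K$ be the subspace in which $L$ occupies its lowest $K$ levels, and let $\cA$ be its orthogonal complement. By Eqn.~\eqref{eq:pi}, $\Psi$ leaks at most $r^K$ from $\cA$. As $K$ grows exponentially in $m$ and $n\geq m\geq C_0\log n$, a sufficiently large $C_0$ ensures
\begin{equation*}
r^Kd^n\le m^{-2}.
\end{equation*}
The channel $\Phi:=T'\circ\tr_L$ from $\cA$ to $\cB:=\cH'$ has $\|\Phi(\unity)\|\le d^n$. So Proposition~\ref{prop:transfer} applies with $\delta=1/m$. It yields $\cL\in\ft_r$ such that $\Delta_L\e^\cL$ and $\Delta_L\otimes T'$ differ on $\cA$ by at most $5/m$. Since $(\Delta_L\otimes T')\Psi=\Delta_L\otimes T'$, Lemma~\ref{lem:tools}(b) gives
\begin{equation*}
\dn{\Delta_L\e^\cL\Psi-\Delta_L\otimes T'}\le9/m .
\end{equation*}
By Eqn.~\eqref{eq:free}, $\Delta_L\e^\cL\Psi\Delta_O\in\bS_n$. Thus the middle factor of Eqn.~\eqref{eq:five} is within $9/m$ of $\bS_n$. None of the bounds depends on $T$, which proves (a).

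\medskip
(b) If $\Gamma$ is unital, every element of $\bS_n$ fixes $\unity/N$. Let $T$ prepare $|0\cdots0\rangle$ from every input. Then $\Lambda^{\otimes n}T\Lambda^{\otimes n}$ sends $\unity/N$ to $\Lambda(|0\rangle\langle0|)^{\otimes n}$. In this state the frequency of the letter $0$ concentrates at $1-p+p/d$, whereas in $\unity/N$ it concentrates at $1/d$. So the trace norm of their difference tends to $2$.
\hfill$\blacksquare$

\medskip

{\em Further Notes and References.} ---
Several devices above have earlier sources. The form $\mu$ is the normalised trace of Lindblad's dissipation function \cite{Lind76}. The random signs in Lemma~\ref{lem:hide} come from the classical simulation method of quantum metrology \cite{Mat10,DKG12}. Jump operators that execute a step of a computation and advance a clock appear in \cite{VWC09}, and empty states serve as buffers for classical master equations in \cite{OKW19}. Biased ladders are familiar from Brownian computation \cite{Ben82} and algorithmic cooling \cite{SMW05}. Simulating a noisy channel through a smaller system is the subject of Wyner's common information \cite{Wyn75} and of the quantum reverse Shannon theorem \cite{BDHSW14}. Lemma~\ref{lem:compress} is an elementary scheme of this kind, with a non-optimal rate and the additional bound on $R(\unity)$.

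\section{Relation to Markovianity and to Other Control Settings}

\subsection{The Noise Cannot Be Omitted}

Theorem~\ref{thm:main}(a) fails for $p=0$, and for small $p$ its error cannot be zero. Both facts follow from a quantum analogue of Goodman's inequality $\det P\le\prod_iP_{ii}$ for embeddable stochastic matrices \cite{Goo70}. Other determinant criteria for Markovian channels can be found in \cite{WC08,CG21}.

\begin{proposition}\label{prop:lower}
There are $p_0,b>0$, depending only on $d$, with the following property. For every $\Gamma$, every $n$, every $p\in[0,p_0]$ and every set $M$ of $m\geq1$ sites, some channel $T$ satisfies $\dist(\Lambda_MT\Lambda_M,\bS_n)\geq b^m$. In particular, $\sup_T\dist(T,\bS_n)\geq b$ for all $n$.
\end{proposition}

{\bf Proof.}
For a channel $X$ on $\C^N$ put $g(X):=|\det X|^{1/N^2}\le1$, and let $h(X)$ be the largest eigenvalue of its normalised Choi state. Both are multiplicative under tensor products and equal to $1$ at $\id$.

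We first show $g\le h$ on $\bS_n$. Write a generator $\cL$ with traceless jump operators $V_k$ and Hamiltonian $H$, and let $G:=-\ri H-\frac12\sum_kV_k^\dagger V_k$. The jump part $\sum_k\Ad_{V_k}$, where $\Ad_V(\rho):=V\rho V^\dagger$, is completely positive and has trace zero. Hence $\e^\cL-\Ad_{\e^G}$ is completely positive by the Dyson series, and $\det\e^\cL=|\det\e^G|^{2N}$. So for any product $X$ of such exponentials there is $F$ with $X-\Ad_F$ completely positive and $\det X=|\det F|^{2N}$. Therefore
\begin{equation*}
h(X)\geq N^{-1}\tr F^\dagger F\geq|\det F|^{2/N}=g(X).
\end{equation*}
This inequality passes to the closure.

Now let $Y$ be an invertible channel, $X\in\bS_n$ and $\varepsilon:=\dn{X-Y}$. Every eigenvalue of $Y^{-1}X$ has modulus at least $1-\varepsilon\dn{Y^{-1}}$. Thus $g(Y)(1-\varepsilon\dn{Y^{-1}})\le g(X)\le h(X)\le h(Y)+\varepsilon$, and so
\begin{equation}\label{eq:gap}
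\varepsilon\,\big(1+\dn{Y^{-1}}\big)\geq g(Y)-h(Y).
\end{equation}

The single-site channel $T_0(\rho):=(\tr(\rho)\unity+\rho^\top)/(d+1)$ is invertible and satisfies
\begin{equation*}
g(T_0)=(d+1)^{-1+1/d^2}>\frac{2}{d(d+1)}=h(T_0).
\end{equation*}
By continuity there are $p_0,b>0$ such that, for $p\le p_0$, the channel $Y_0:=\Lambda T_0\Lambda$ is invertible and $g(Y_0)-h(Y_0)\geq b\,(1+\dn{Y_0^{-1}})$. Let $T$ apply $T_0$ to each site of $M$, so that $Y:=\Lambda_MT\Lambda_M=Y_0^{\otimes m}\otimes\id$. Then $g(Y)-h(Y)\geq(g(Y_0)-h(Y_0))^m$ and $1+\dn{Y^{-1}}\le(1+\dn{Y_0^{-1}})^m$. So Eqn.~\eqref{eq:gap} gives $\varepsilon\geq b^m$. For the last assertion take $p=0$ and $m=1$.
\hfill$\blacksquare$

\subsection{Bounded Controls and Other Noise Models}

\begin{corollary}\label{cor:variants}
Theorem~\ref{thm:main}(a) remains true under either or both of the following changes.
\begin{enumerate}
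\item[(a)] The controls are bounded by $|u_j|\le1$, the algebra $\mathfrak{su}(N)$ is generated by $\ri H_0$ together with the $\ri H_j$, and $\Gamma$ can be switched on and off.
\item[(b)] The channel $\Lambda_p$ is replaced by any single-site channel $\Theta$ with positive definite Choi matrix. The constants then depend on $\Gamma$ and $\Theta$.
\end{enumerate}
\end{corollary}

{\bf Proof.}
(a) A right invariant system on a compact connected Lie group is controllable if it satisfies the Lie algebra rank condition \cite{JS72}. So all unitary channels are reachable with $\Gamma$ switched off. The Lie wedge of the closed reachable set therefore contains $\fw_n$. Conversely, all admissible generators lie in $\fw_n$. Hence the closed reachable set is again $\bS_n$.

(b) For small $p$, both $\Lambda_p^{-1}\Theta$ and $\Theta\Lambda_p^{-1}$ are channels. Absorb them into $T$.
\hfill$\blacksquare$

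\medskip

Part (a) covers the Ising chains with switchable amplitude damping of \cite{BWS16}. It lifts their controllability from states to channels, up to weak local noise and an error vanishing with the length of the chain. In this approximate sense, feedback can be replaced by open-loop control of a local noise source, and that source may even be Markovian.

\subsubsection*{Outlook}

Theorem~\ref{thm:main} concerns reachability and makes no claim of efficiency. A general channel has exponentially many parameters, and our exponent $\alpha$ is small. The true order of the error, between the bounds of Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}, is open. So are the questions of which unital channels become reachable for unital $\Gamma$, and of what remains when all $n$ sites relax at once.

\section*{CONCLUSIONS}

For a fixed non-zero dissipator and unbounded Hamiltonian controls, the global Lie wedge consists of the Lie algebra of the closed control group and the cone over the conjugates of the drift. In a large register with one relaxing site, this wedge is a small part of the Kossakowski-Lindblad wedge.

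Nevertheless, under full unitary control a single non-unital dissipator approximates every channel on such a register, up to arbitrarily weak depolarising noise at the input and the output. The error vanishes as the register grows, uniformly in the target. A unital dissipator does not achieve this. For these systems, the condition $\Gamma(\unity)\neq0$ thus plays the role for channels that the Lie algebra rank condition plays for unitary gates.

\end{document}
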